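# In-Context Prediction for Polynomial ODEs without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for in-context prediction of parametric ODE trajectories first recover the parameters. They therefore require an identifiable family, and their constants diverge as identifiability is lost. We show that prediction needs no such assumption. Consider all bounded polynomial systems of dimension $m$ and degree $d$, with unknown coefficients of size $\Lambda$ and possibly hidden coordinates. From $n$ noisy observations on $[0,1]$, the minimax squared error of prediction on $[0,T]$ is of order at most $e^{\kappa\Lambda T}/n$, where $\kappa=(2^md)^{O(m^2)}$. The exponent $\kappa$ cannot be smaller than $d^{m-1}$. Thus the prediction horizon is always logarithmic in $n$, and the worst-case context length is doubly exponential in the dimension. A transformer of size polylogarithmic in $n$ attains the upper bound, and pretraining learns it under every task distribution. The main step is a new inequality for polynomial vector fields. It also bounds the number of isolated intersections of a trajectory with an algebraic hypersurface by a quantity polynomial in the degrees and singly exponential in the dimension. The uniform bound of Novikov and Yakovenko is a tower of exponentials.

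## 1 Introduction

A differential equation is usually fitted to data in order to say what happens after the data end. Often the data do not determine the equation. Rate constants may enter only through their differences, some coordinates may be unmeasured, and one trajectory may solve many different equations. These degeneracies are unavoidable for pretrained models whose training distribution covers general polynomial vector fields [13].

Ahmed and Yang [1] developed a statistical theory of *in-context learning* for parametric ODEs. Their transformer estimates the parameters from $n$ noisy observations and then solves the fitted equation. Its squared prediction error is of order $\log n/n$, even beyond the observation window. The proof assumes that the whole state is observed, that the loss has positive curvature at the truth, and that distant parameters give well-separated trajectories. In their experiments, however, prediction also succeeds for a non-identifiable birth–death model. They leave non-identifiable systems, partial observation and unknown equations as open directions.

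Analyticity alone does not explain such success. Analytic continuation along a strip loses a fixed fraction of the accurate digits per unit time [9, 19], so $n$ observations reach only a horizon of order $\log\log n$. This leads to two questions. *Can every polynomial system be predicted at the parametric rate, however degenerate it is? How many observations does a given horizon require?*

Both questions reduce to a deterministic one: if the outputs of two polynomial systems are close on an interval, how quickly can they separate afterwards? Grönwall's inequality does not apply, because the two vector fields and the hidden states may be far apart.

### 1.1 Main contributions

**1. A uniform inequality for polynomial trajectories.** We bound the growth and the number of zeros of any polynomial along any bounded trajectory of a polynomial vector field (Theorem 1). The growth exponent and the number of zeros are polynomial in the degrees, singly exponential in the dimension, and linear in time. No genericity, arithmetic or non-degeneracy condition is imposed.

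**2. Minimax bounds for prediction.** The rate $1/n$ holds uniformly over all polynomial systems, with any set of observed coordinates. A mass-action cascade shows that the constant must be exponential in the horizon and doubly exponential in the dimension (Theorem 2).

**3. Transformer construction and pretraining guarantee.** A transformer of polylogarithmic size attains the upper bound (Theorem 3). Empirical risk minimization over the class of [1] inherits it for an arbitrary task distribution (Corollary 4).

### 1.2 Related work

The closest statistical work is [1], whose architecture and pretraining inequality we use. Algorithm emulation by transformers is studied in [2], and approximation of Bayes predictors in [20]. Pan and Bölcskei [16] give quantitative bounds for identifying governing equations from solutions. Our target is the future output, which can be determined when the equation is not.

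Theorem 1 belongs to the study of zeros of polynomials along trajectories. The *existence* of a uniform constant follows from the Noetherian arguments of Roytwarf and Yomdin [18], which do not bound it. Novikov and Yakovenko [15] gave an explicit uniform bound on the number of zeros, of tower type in the dimension and degree. Much smaller bounds are known for the multiplicity of a *single* zero, by Nesterenko [14] and Gabrielov [11]. Binyamini obtained zero counts polynomial in the degree, under a condition on the orbits [4] or with a term measuring the distance to degenerate trajectories [5]. See also the recent sharp estimates of Binyamini and Salant [6]. For prediction, the degenerate trajectories are exactly the non-identifiable pairs of systems, so uniformity near them is essential. We know of no earlier uniform bound that is singly exponential in the dimension.

Our induction on dimension through Chow forms follows Nesterenko's method, which is used in metric form in [4]. Passing to generic level sets is in the spirit of [11]. The new step is to use *all* level sets of the tangency polynomials together, which controls each branch of a variety at every scale.

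**Organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

### 2.1 ODE and observation model

Fix integers $m,d\ge2$ and rational numbers $\Lambda,T\ge1$. A task is a pair $\theta=(x_0,f)$, which determines
$$\dot x(\theta,t)=f(x(\theta,t)),\qquad x(\theta,0)=x_0\in\mathbb R^m .$$
The task space $\Theta=\Theta(m,d,\Lambda,T)$ consists of all pairs satisfying two conditions:

- Each component of $f$ is a polynomial of degree at most $d$ whose coefficients have absolute sum at most $\Lambda$.
- The solution stays in $[-1,1]^m$ for $0\le t\le T$.

Any bounded polynomial system takes this form after rescaling. Time dependence and rational, exponential or trigonometric terms can be included by adding coordinates, provided these stay bounded. In particular, all four experimental families of [1] are covered.

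Only the first $q$ coordinates are observed, where $1\le q\le m$. We denote them by $y(\theta,t)$. The context $\mathcal D=\{(t_i,Y_i)\}_{i=1}^n$ is
$$Y_i=y(\theta,t_i)+\sigma\zeta_i,\qquad t_i\sim\mathrm{Unif}[0,1],\quad \zeta_i\sim N(0,I_q),$$
with all variables independent. The minimax prediction risk is
$$\mathcal R_n^*=\inf_g\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\sup_{0\le\tau\le T}|g(\mathcal D,\tau)-y(\theta,\tau)|^2 .$$

### 2.2 Pretraining setup

Let $\theta$ have any distribution on $\Theta$, and let the query $\tau$ independently have any distribution on $[0,T]$. The population risk is
$$\mathcal R(g)=\mathbb E|g(\mathcal D,\tau)-y(\theta,\tau)|^2 .$$
Pretraining minimizes its empirical version over $M$ independent tasks, up to an optimization error $\varepsilon_{\rm opt}$.

### 2.3 Transformer architecture

We use the bounded class of [1, Section 3.3]. The tokens $(t_i,Y_i,\tau)$ are clipped and embedded linearly. Each block applies a token-wise two-layer network with activation $(s_+)^2$ and then residual softmax attention. Each of these is followed by projection onto a ball. One token is read out linearly and projected onto the ball of radius $\sqrt q$.

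We write $\mathfrak T(L)$ for this class with one head and with depth and width $L$. The clipping level, the intermediate radius and the bounds on weights and biases all equal $2^L$.

## 3 Theoretical results

### 3.1 Propagation of smallness

**Theorem 1 (Growth and zeros along polynomial trajectories).** *Let $\theta\in\Theta$, let $P$ be any polynomial of degree at most $D$, and put $h(t)=P(x(\theta,t))$. Set*
$$\kappa=\big(2^m(d+D)\big)^{Cm^2},\qquad \rho=\frac1{100\,md\Lambda}.$$
*Then $h$ extends holomorphically to the complex $\rho$-neighborhood $U$ of $[0,T]$, and*
$$\sup_U|h|\le e^{\kappa\Lambda T}\sup_{[0,1]}|h| .\tag{1}$$
*Moreover, either $h\equiv0$ or $h$ has at most $\kappa\Lambda T$ zeros in $[0,T]$, counted with multiplicity.*

Inequality (1) is linear in $\sup_{[0,1]}|h|$, however small this is compared with the coefficients of $P$. To use it for prediction, we join two tasks into one system of dimension $2m$ and let $P$ be the difference of an observed coordinate. Any system that fits the observed window then predicts the future, even if its equation and hidden state are wrong.

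### 3.2 Minimax prediction

**Theorem 2 (Prediction without identifiability).** *Let $\kappa_*=(2^md)^{Cm^2}$. For every $n\ge1$ and $1\le q\le m$,*
$$c\min\Big\{1,\ \frac{\sigma^2}{n}\,e^{\,d^{m-1}(\Lambda(T-1)-4m\log 2d)}\Big\}\ \le\ \mathcal R_n^*\ \le\ \frac{1+\sigma^2}{n}\,e^{\kappa_*\Lambda T}.\tag{2}$$

For a fixed horizon, the minimax rate is therefore exactly $1/n$. For fixed $m,d,\Lambda,\sigma$, the longest horizon that can be predicted accurately is of order $\log n$.

**Remark 1 (Dependence on the dimension).** Take $\sigma=\Lambda=1$ and $T=1+\lceil 8m\log 2d\rceil$. Reaching a small constant error requires at least $\exp(d^{m-1})$ observations, even with the full state observed. On the other hand, $\exp((2^md)^{Cm^2})$ observations suffice.

**Remark 2 (Comparison with Lyapunov exponents).** Two trajectories of the *same* field in $[-1,1]^m$ separate at exponential rate at most $d\Lambda$. When the field is unknown, (2) shows that the error can grow at a rate of order $d^{m-1}\Lambda$. The system that forces this is not chaotic. It converges to a stable equilibrium.

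### 3.3 Transformer construction

**Theorem 3 (Transformer attains the upper bound).** *There is a constant $C_1=C_1(m,d,\Lambda,T,\sigma)$ such that, for every $n\ge1$ and $L\ge C_1(\log 3n)^{C_1}$, some $\mathcal T\in\mathfrak T(L)$ satisfies*
$$\sup_{\theta\in\Theta}\ \mathbb E_\theta\sup_{0\le\tau\le T}|\mathcal T(\mathcal D,\tau)-y(\theta,\tau)|^2\le\frac{1+\sigma^2}{n}\,e^{\kappa_*\Lambda T}.$$
*Only one of its attention layers is active, and that layer uses uniform attention.*

The transformer averages a fixed number of Legendre moments of the data. It then predicts with systems that nearly match these moments. No such system needs to be close to the true one.

### 3.4 Pretraining guarantees

**Corollary 4 (Pretraining under an arbitrary task distribution).** *Let $L$ be as in Theorem 3, and let $\widehat g$ be an $\varepsilon_{\rm opt}$-approximate empirical risk minimizer over $\mathfrak T(L)$. With probability at least $1-\delta$,*
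$$\mathcal R(\widehat g)\le C\Big[\frac{1+\sigma^2}{n}e^{\kappa_*\Lambda T}+\frac{q\,\big(L^5+L^3\log M+\log(2/\delta)\big)}{M}+\varepsilon_{\rm opt}\Big].$$

With the smallest permitted $L$, the risk is $O(1/n)+\widetilde O(1/M)+O(\varepsilon_{\rm opt})$. The task distribution may mix different equations, and it may be concentrated on non-identifiable systems.

## 4 Discussion

For polynomial dynamics, parameter recovery is not needed for prediction at the parametric rate. The dimension, degree and coefficient size replace the curvature and separation constants of [1]. For a particular well-conditioned family, the constants in [1] can be much smaller than our worst-case constant.

We have not determined the optimal exponent, which lies between $d^{m-1}$ and $(2^md)^{Cm^2}$. The transformer in Theorem 3 is an existence construction with a large constant $C_1$. As in [1], we do not analyze gradient-based training. It would also be useful to know which task distributions avoid the doubly exponential cost on average.

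## References

[1] A. Ahmed and Y. Yang. In-context estimation and prediction for parametric ODEs. arXiv:2611.21268, 2026.

[2] Y. Bai, F. Chen, H. Wang, C. Xiong, and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.

[3] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[4] G. Binyamini. Zero counting and invariant sets of differential equations. *Int. Math. Res. Not.*, 2019.

[5] G. Binyamini. Point counting for foliations over number fields. *Forum Math. Pi* 10, 2022.

[6] G. Binyamini and Y. Salant. Sharp zero estimates for trajectories of polynomial vector fields. arXiv:2609.24148, 2026.

[7] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Computer Science* 33, 1975.

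[8] C. D'Andrea, T. Krick, and M. Sombra. Heights of varieties in multiprojective spaces and arithmetic Nullstellensätze. *Ann. Sci. Éc. Norm. Supér.* 46, 2013.

[9] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.

[10] W. Fulton. *Intersection Theory*. Springer, 2nd edition, 1998.

[11] A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In *The Arnoldfest*, AMS, 1999.

[12] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.

[13] M. Mauel, J. R. Hübers, D. Berghaus, P. Seifner, and R. J. Sanchez. Foundation inference models for ordinary differential equations. arXiv:2602.08733, 2026.

[14] Yu. V. Nesterenko. Estimates for the number of zeros of certain functions. In *New Advances in Transcendence Theory*, Cambridge University Press, 1988.

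[15] D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49, 1999.

[16] Y. Pan and H. Bölcskei. Recovering governing equations from solution data: Identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285, 2026.

[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] N. Roytwarf and Y. Yomdin. Bernstein classes. *Ann. Inst. Fourier* 47, 1997.

[19] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.

[20] T. Wakayama and T. Suzuki. In-context learning is provably Bayesian inference: A generalization theory for meta-learning. arXiv:2510.10981, 2025.

---

# Appendices

**Overview.** Appendix A fixes notation, and Appendix B collects standard facts and two lemmas. Appendix C proves Theorem 1. Appendix D proves the minimax bounds, and Appendix E proves the transformer and pretraining results.

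## A Notation and definitions

Let $\mathbb D_r=\{t\in\mathbb C:|t|\le r\}$. Integrals over discs are with respect to area. We give $\mathbb C^m$ and its exterior powers their Hermitian norms. In Appendices A–C,
$$E=\big(2^m(d+D)\big)^m,$$
and **poly** denotes a quantity bounded by $E^C$ for an absolute constant $C$.

**Admissible pairs.** Let $\xi$ be a polynomial vector field on $\mathbb C^m$ of degree at most $d$. Let $\gamma$ solve $\gamma'=\xi(\gamma)$ holomorphically near $\mathbb D_5$. The pair $(\xi,\gamma)$ is *admissible* if, for all $t\in\mathbb D_5$,
$$|\xi(\gamma(t))|\le1,\qquad |\xi(\gamma(t))-\xi(p)|\le|\gamma(t)-p|\quad\text{whenever }|\gamma(t)-p|\le1.\tag{3}$$
A *restriction* is the substitution $t\mapsto t_0+rt$, where $r>0$ and $|t_0|+5r\le5$. It replaces $\xi$ by $r\xi$ and preserves admissibility. A restriction of a restriction is again a restriction.

**Growth index.** Let $A$ be a random $m\times m$ matrix with independent entries uniform on $\mathbb D_1$. Let $e(t,A)$ be polynomial in $A$ with coefficients holomorphic near $\mathbb D_5$. Put
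$$\|e\|_{r,A}=\sup_{t\in\mathbb D_r}|e(t,A)|,\qquad \|e\|_r=\sup_{A\in\mathbb D_1^{m\times m}}\|e\|_{r,A}.$$
For a nonzero polynomial $\chi=\sum_{j=0}^Ne_j\lambda^j$ with such coefficients, define
$$I_r(\chi)=\sup_{b>0}\ \log\frac{\max_j\|e_j\|_r\,b^j}{\max_j\|e_j\|_1\,b^j}.$$
Define $I_{r,A}(\chi)$ in the same way with $A$ fixed. For a single function, $I_r(e)=\log(\|e\|_r/\|e\|_1)$. Letting $b\to0$ shows that
$$I_r(e_0)\le I_r(\chi)\qquad\text{if }e_0\not\equiv0.\tag{4}$$

## B Background results

We use four standard facts.

**(F1) Subharmonic functions.** Let $u\le0$ be subharmonic on $\mathbb D_4$, with $\sup_{\mathbb D_1}u\ge-S$ and $S\ge1$. Then its Riesz mass in $\mathbb D_3$ is at most $CS$, and
$$\operatorname{area}\{t\in\mathbb D_3:u(t)\le-K\}\le Ce^{-cK/S}.$$
This follows from the Riesz representation and the inequalities of Harnack and Jensen [17].

**(F2) Mahler's inequality.** If $\sum_{j\le N}e_j\lambda^j=e_N\prod_i(\lambda-f_i)$, then for $b>0$,
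$$2^{-N}\max_j|e_j|b^j\le|e_N|\prod_i\max(|f_i|,b)\le(N+1)\max_j|e_j|b^j .$$

**(F3) Polynomials at a random point.** If $e(A)\not\equiv0$ has degree at most $\delta$, then
$$\mathbb E\log\frac{\sup_A|e|}{|e(A)|}\le3m^2\delta .$$
To see this, condition on the moduli of the entries. Each coefficient of a polynomial in $m^2$ variables is at most $2^{m^2\delta}$ times its Mahler measure, there are at most $(\delta+1)^{m^2}$ coefficients, and $\mathbb E\log|A_{ab}|=-1/2$.

**(F4) Poisson formula for resultants** [8, Section 1]. Let $W\subset\mathbb C^m$ be a variety of pure dimension $k$ and degree $N$. For a generic linear map $\pi:\mathbb C^m\to\mathbb C^k$, the restriction $\pi|_W$ is finite of degree $N$. Let $p_1,\dots,p_N$ be the points of $W\cap(z+\ker\pi)$, with multiplicity. For each $\delta\ge1$ there is a nonzero polynomial $r_\delta(\pi)$ such that, for $\deg G\le\delta$,
$$r_\delta(\pi)\prod_{i=1}^NG(p_i)$$
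is a polynomial in $\pi$, $z$ and the coefficients of $G$. Its degree is at most $kN\delta$ in $\pi$ and at most $N$ in the coefficients of $G$.

**Lemma 5 (Properties of the index).**

1. *If $\chi$ has degree at most poly in $(A,\lambda)$, then $\mathbb E|I_{r,A}(\chi)-I_r(\chi)|\le\mathrm{poly}$.*
2. *The supremum $S$ of $I_2$ over all restrictions of $\chi$ is finite, and $I_4(\chi)\le15S$.*

*Proof.* (1) The difference is at most the sum of the nonnegative quantities $\log(\|e_j\|_{r'}/\|e_j\|_{r',A})$, over $r'\in\{1,r\}$ and nonzero $e_j$. For each term, apply (F3) at a point $t$ where $\|e_j\|_{r'}$ is attained.

(2) Put $H_b(t)=\max_j\sup_A|e_j(t,A)|b^j$. Up to factors independent of $b$ and $t$, this is the maximum of finitely many functions $b^j|e_{j\beta}(t)|$. Here the $e_{j\beta}$ are the coefficients of $e_j$ in $A$. Each nonzero $e_{j\beta}$ is a polynomial times a function with no zeros on $\mathbb D_5$. Its suprema over concentric discs of radii $2r$ and $r$ therefore have bounded ratio. Hence $S<\infty$.

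Let $1\le r\le4$. Every point of $\mathbb D_{r+1/5}$ is within $2/5$ of some $t_0\in\mathbb D_{r-1/5}$. The restriction $t\mapsto t_0+t/5$ gives $\sup_{\mathbb D_{r+1/5}}H_b\le e^S\sup_{\mathbb D_r}H_b$. Fifteen such steps prove the last claim. ∎

The next lemma says that a bounded index confines all roots to a few scales. Part (b) is a version of the classical lemma on the logarithmic derivative.

**Lemma 6 (Scales of the roots).** *Let $\chi(t,\lambda)=\sum_{j\le N}e_j(t)\lambda^j$, with $e_N\not\equiv0$ and $I_4(\chi)\le S$, where $S\ge1$. Let $f_i(t)$ be its roots.*

*(a) There is a set $\mathcal B\subset\mathbb R$ of at most $N$ points such that, for all $K>0$,*
$$\operatorname{area}\{t\in\mathbb D_3:\ \operatorname{dist}(\log|f_i(t)|,\mathcal B)>K\text{ for some nonzero }f_i(t)\}\le CNe^{-cK/S}.$$

*(b) Summing over the roots that are not identically zero,*
$$\int_{\mathbb D_3}\sum_i|f_i'/f_i|^{3/2}\le C(NS)^3 .$$

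*Proof.* (a) Let $\mathcal B$ be the set of breakpoints of $s\mapsto\max_j(\log\|e_j\|_4+js)$. We may assume $K\ge S+3$, since otherwise the bound is trivial.

Suppose a root at $t$ has modulus $e^s$ with $\operatorname{dist}(s,\mathcal B)>K$. A single index $j$ attains the maximum throughout $[s-K,s+K]$. Therefore
$$\|e_i\|_4e^{is}\le e^{-K|i-j|}\|e_j\|_4e^{js}\qquad\text{for all }i.$$
The equation for the root then gives $|e_j(t)|\le4e^{-K}\|e_j\|_4$.

The hypothesis at $b=e^s$ gives $\max_i\|e_i\|_1e^{is}\ge e^{-S}\|e_j\|_4e^{js}$. Since $K>S$, this maximum is attained at $i=j$. Thus $\|e_j\|_1\ge e^{-S}\|e_j\|_4$. Now apply (F1) to $\log(|e_j|/\|e_j\|_4)$ for each $j$ with this last property.

(b) For $b>0$, let
$$U_b=2\log|e_N|+\sum_{i=1}^N\log(|f_i|^2+b^2).$$
This function is subharmonic off a finite set. By (F2), it equals $2\log\max_j|e_j|b^j+O(N)$. It therefore extends subharmonically, and by (F1) its Riesz mass in $\mathbb D_3$ is at most $C(S+N)$. Off the finite set,
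$$\Delta U_b=\sum_i\frac{4b^2|f_i'|^2}{(|f_i|^2+b^2)^2}.$$

For $s\in\mathbb Z$, let $X_s$ be the set of pairs $(t,i)$ with $t\in\mathbb D_3$ and $\log|f_i(t)|\in[s,s+1)$. Taking $b=e^s$ gives $\int_{X_s}|f_i'/f_i|^2\le C(S+N)$. By (a), its measure satisfies $|X_s|\le CN^2e^{-c\operatorname{dist}(s,\mathcal B)/S}$. Hölder's inequality bounds the required integral by
$$C(S+N)^{3/4}\sum_s|X_s|^{1/4}\le C(S+N)^{3/4}N^{3/2}S.\qquad∎$$

## C Proofs for propagation of smallness

**Proposition 7 (Doubling inequality).** *For every admissible pair and every polynomial $P$ of degree at most $D$,*
$$\sup_{\mathbb D_2}|P\circ\gamma|\le\exp(E^{Cm})\sup_{\mathbb D_1}|P\circ\gamma| .$$

We first outline the argument. We follow the distances from $\gamma(t)$ to the branches of a variety $W$. Outside a small set of times, such a distance can change rapidly only when its scale is near that of the component of $\xi$ normal to the branch. That component is expressed through polynomials on $W$, whose level sets have lower dimension. By induction and Lemma 6(a), it is confined to a few scales. At all other scales the distances move slowly.

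### C.1 The inductive statement

Let $0\le k\le m-1$. A variety $W$ has *type $k$* if it is a nonempty union of irreducible components of a set $\{Q_1=\dots=Q_{m-k}=0\}$ such that:

- the degrees satisfy $d+\sum_j\deg Q_j\le2^{m-k}(d+D)$;
- the form $\Omega=dQ_1\wedge\dots\wedge dQ_{m-k}$ does not vanish identically on any component of $W$.

Then $W$ has pure dimension $k$. By Bézout's inequality, its degree $N$ is at most $E$.

Let $\pi$ consist of the first $k$ rows of $A$, and let $\ell$ be row $k+1$. Let $p_i(t)$ be the points of $W\cap(\gamma(t)+\ker\pi)$, and put
$$\eta_i=\gamma-p_i,\qquad f_i=\ell(\eta_i).$$
For a polynomial $G$ of degree at most $\delta:=d+\sum_j\deg Q_j$, define
$$\chi_W=r_1(\pi)\prod_i(f_i-\lambda),\qquad \chi_{W,G}=r_\delta(\pi)\prod_i\big(G(p_i)-\lambda\big).$$
By (F4), both are holomorphic in $t$ and polynomial of degree at most poly in $(A,\lambda)$.

Let $S_k$ be the supremum of $I_2(\chi_W)$ over all admissible pairs and all $W$ of type $k$ that do not contain the trajectory. Put $S_{-1}=0$. We prove by induction that
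$$S_k\le E^{C(k+1)}.\tag{5}$$

Fix such a pair and such a variety. Let $S<\infty$ be the supremum of $I_2(\chi_W)$ over its restrictions. It suffices to show that every restriction satisfies
$$I_2(\chi_W)\le\mathrm{poly}\cdot(1+S_{k-1})\log(2+S).\tag{6}$$
Indeed, taking the supremum gives $S\le X\log(2+X')$ with $X'=S$ and $X=\mathrm{poly}\cdot(1+S_{k-1})$. Hence $S\le CX\log(2+X)$. Since $m\log E\le\mathrm{poly}$, this gives (5) with a sufficiently large absolute constant.

From now on $(\xi,\gamma)$ denotes the restriction under consideration. By Lemma 5, $I_4(\chi_W)\le15S$.

### C.2 Proof of (6)

**Step 1: level sets.** We claim that, whenever $\deg G\le\delta$,
$$I_4(\chi_{W,G})\le15S_{k-1}+\mathrm{poly}.\tag{7}$$
If $k=0$, then $\chi_{W,G}$ does not depend on $t$. So let $k\ge1$, and put $W_c=W\cap\{G=c\}$ for $c\in\mathbb C$.

Discard the finitely many $c$ for which $G\equiv c$ on the trajectory or on a component of $W$. On each component where $G$ is nonconstant, the zero set of $\Omega\wedge dG$ has dimension at most $k-1$. It therefore contains a component of $W_c$ for only finitely many $c$. Discard these values too.

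For every remaining $c$, the variety $W_c$ is empty or has type $k-1$, with $G-c$ as the additional equation. The degree condition holds because $d+\sum_j\deg Q_j$ at most doubles. Moreover, $G-c$ vanishes to order one along each component of $W_c$, and $W_c$ does not contain the trajectory.

For generic $A$, with rows $\ell_1,\ell_2,\dots$, consider the following polynomials in $u\in\mathbb C^k$:
$$\prod_{p\in W,\ \pi p=u}(G(p)-c),\qquad\quad \prod_{\substack{p\in W_c\\ \ell_j(p)=u_j\ (j<k)}}\big(u_k-\ell_k(p)\big).$$
The first is the norm of $G-c$ under $\pi|_W$, so its divisor is $\pi_*[W_c]$ [10, Proposition 1.4]. The second is the characteristic polynomial of $\ell_k$ on $W_c$ and has the same divisor. They are therefore proportional. If $W_c$ is empty, the first is a nonzero constant.

Substitute $u=\pi\gamma(t)$. We find that $\chi_{W,G}|_{\lambda=c}$ and $\chi_{W_c}|_{\lambda=0}$ differ by a nonzero factor independent of $t$. They have the same index $I_{4,A}$ for almost every $A$. Lemma 5 and (4) give
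$$\big\|\chi_{W,G}|_{\lambda=c}\big\|_4\le e^{15S_{k-1}+\mathrm{poly}}\,\big\|\chi_{W,G}|_{\lambda=c}\big\|_1 .$$
By continuity this holds for all $c$. Take suprema over $|c|=b$. For any $\chi=\sum_{j\le N}e_j\lambda^j$, Cauchy's estimate gives
$$\max_j\|e_j\|_rb^j\le\sup_{|c|=b}\big\|\chi|_{\lambda=c}\big\|_r\le(N+1)\max_j\|e_j\|_rb^j .$$
This proves (7).

**Step 2: transversality on average.** Fix $t$ with $z=\gamma(t)\notin W$. Only finitely many $t$ are excluded.

The set $\{(\pi,p):p\in W,\ \pi(p-z)=0\}$ is a vector bundle over $W$, of total dimension $km$. Its part over $\{\Omega=0\}$ has smaller dimension. Apply Sard's theorem to the projection onto $\pi$. For almost every $\pi$, the points $p_i$ are distinct, $\Omega(p_i)\ne0$, and the tangent spaces $T_i=T_{p_i}W$ are complementary to $\ker\pi$.

Let $B_i:\mathbb C^k\to T_i$ be the inverse of $\pi|_{T_i}$. Let $a_i\ge1$ be the norm of $\mathrm{Id}-B_i\pi$, which is the projection onto $\ker\pi$ along $T_i$. We claim that
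$$\mathbb E\sum_ia_i\le\mathrm{poly}.\tag{8}$$

Differentiate $\pi(p_i-z)=0$ with respect to the entry $A_{ab}$, where $a\le k$. This gives $\partial_{ab}p_i=(\eta_i)_b\,B_i\mathbf e_a$, where $\mathbf e_a$ is a standard basis vector. Choosing $b$ with $|(\eta_i)_b|$ maximal, we obtain
$$\|B_i\|\le\mathrm{poly}\cdot\sum_{a,b,j}\left|\frac{\partial_{ab}(\eta_i)_j}{(\eta_i)_j}\right| .$$
Terms whose coordinate vanishes identically in $A_{ab}$ are omitted.

Fix $a,b,j$ and generic values of the other entries. The numbers $(\eta_i)_j$ are the roots of $r_1(\pi)\prod_i((\eta_i)_j-\lambda)$. By (F4), its coefficients are polynomials in $A_{ab}$ of degree at most $kN$. Its index $I_4$ in the variable $A_{ab}$ is thus at most $kN\log4$. Lemma 6(b) in that variable, followed by Fubini's theorem, proves (8).

The row $\ell$ is independent of $\eta_i$ and $\eta_i'$. For fixed $v\ne0$, integrating over the entry of $\ell$ that multiplies the largest coordinate of $v$ gives $\mathbb E\big[|v|/|\ell(v)|\big]\le2\sqrt m$. Define
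$$w_i=a_i\frac{|\eta_i|}{|f_i|}+\frac{|\eta_i'|}{|f_i'|},$$
omitting the last term if $\eta_i'=0$. Then $\mathbb E\int_{\mathbb D_3}\sum_iw_i\le\mathrm{poly}$.

**Step 3: choice of the slice.** Let $\mathcal G$ be the set of coefficients of $\Omega$ and of its contraction $\iota_\xi\Omega$. It consists of at most $2^m$ polynomials, each of degree at most $\delta$. These polynomials do not depend on $A$.

By Lemma 5(1), Steps 1 and 2, and Markov's inequality, we can fix a generic $A$ such that
$$\int_{\mathbb D_3}\sum_iw_i\le\mathrm{poly},\qquad I_{4,A}(\chi_W)\le15S+\mathrm{poly},\qquad I_2(\chi_W)\le I_{2,A}(\chi_W)+\mathrm{poly},\tag{9}$$
and
$$I_{4,A}(\chi_{W,G})\le S':=\mathrm{poly}\cdot(1+S_{k-1})\qquad\text{for all }G\in\mathcal G.\tag{10}$$
We take $S'\ge1$.

By Fubini's theorem, we may assume that the transversality properties of Step 2 hold for almost every $t$. They can fail only when $\pi\gamma(t)$ lies in a fixed algebraic set, so they hold outside a finite subset of $\mathbb D_4$. After enlarging this finite set, all $f_i(t)$ are also nonzero outside it.

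**Step 4: a dichotomy for each branch.** Put
$$g_i=\min\{1,\operatorname{dist}(\xi(p_i),T_i)\}=\min\Big\{1,\frac{|\iota_\xi\Omega(p_i)|}{|\Omega(p_i)|}\Big\}.\tag{11}$$
The equality follows by writing $\Omega(p_i)$ as a multiple of a wedge product of orthonormal covectors.

We have $\eta_i'=\xi(\gamma)-p_i'$, with $\eta_i'\in\ker\pi$ and $p_i'\in T_i$. Thus $\nu_i=\operatorname{dist}(\xi(\gamma),T_i)$ satisfies $\nu_i\le|\eta_i'|\le a_i\nu_i$.

Also $|\nu_i-g_i|\le|\eta_i|$. For $|\eta_i|\le1$ this follows from (3). Otherwise it holds because both numbers lie in $[0,1]$. Hence
$$g_i-|\eta_i|\le|\eta_i'|\le a_i(g_i+|\eta_i|).$$
Since $|\ell|\le\sqrt m$, we obtain the two implications
$$g_i\le|\eta_i|\ \Longrightarrow\ \Big|\frac{f_i'}{f_i}\Big|\le2\sqrt m\,w_i,\tag{12}$$
$$g_i>|\eta_i|\ \Longrightarrow\ \frac1{\sqrt m}\le\frac{g_i}{|f_i|}\le w_i\Big(1+\Big|\frac{f_i'}{f_i}\Big|\Big).\tag{13}$$

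**Step 5: the scales of rapid motion.** Let $Z=E(2+S)$. By (9) and Lemma 6(b),
$$\int_{\mathbb D_3}\sum_i|f_i'/f_i|^{3/2}\le Z^C .$$
By Hölder's inequality, there is a number $\alpha=Z^{-C}$ such that $\sum_i|f_i'/f_i|$ has integral at most $1$ over every subset of $\mathbb D_3$ of area at most $\alpha$.

Use Markov's inequality, and apply Lemma 6(a) to (10). We obtain a set $X\subset\mathbb D_3$ of area at most $\alpha$, outside which the following hold for every $i$:

- Both $w_i$ and $|f_i'/f_i|$ are at most $Z^C$.
- For each $G\in\mathcal G$, either $G(p_i)=0$ or $\log|G(p_i)|$ is within $CS'\log Z$ of a set $\mathcal B_G$. This set has at most $N$ points and does not depend on $t$.

Let $\mathcal B$ consist of $0$ and all differences of two points of $\bigcup_G\mathcal B_G$. Then $|\mathcal B|\le\mathrm{poly}$. Each norm in (11) is within a factor $2^m$ of its largest coefficient. So outside $X$, either $g_i=0$ or $\log g_i$ is within $CS'\log Z$ of $\mathcal B$.

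If $t\notin X$ and $g_i>|\eta_i|$, then (13) also puts $\log|f_i|$ within $K:=CS'\log Z$ of $\mathcal B$. Combining this with (12) gives
$$t\notin X,\quad \operatorname{dist}(\log|f_i(t)|,\mathcal B)>K\quad\Longrightarrow\quad|f_i'/f_i|\le2\sqrt m\,w_i.\tag{14}$$

**Step 6: integration.** We now remove the scales near $\mathcal B$ by a change of variable. Define
$$\psi(s)=\int_0^s\mathbf 1\{\operatorname{dist}(s',\mathcal B)>K\}\,ds',$$
so that $|\psi(s)-s|\le2K|\mathcal B|$. For $b>0$, put
$$u_b=\sum_i\log\max(|f_i|,b),\qquad \Psi_b=\sum_i\psi\big(\log\max(|f_i|,b)\big).$$

Both functions are single-valued and continuous, and they are locally Lipschitz off a finite set. By (14), (9) and the choice of $\alpha$,
$$\int_{\mathbb D_3}|\nabla\Psi_b|\le2\sqrt m\int_{\mathbb D_3}\sum_iw_i+\int_X\sum_i|f_i'/f_i|\le\mathrm{poly}.$$
Finite sets are removable for $W^{1,1}$ functions in the plane, so the Poincaré inequality applies to $\Psi_b$. Since $|u_b-\Psi_b|\le2NK|\mathcal B|$, there is a constant $c_b$ with
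$$\int_{\mathbb D_3}|u_b-c_b|\le\mathrm{poly}\cdot K .$$

The function $u_b$ is subharmonic, because it is the mean of $\log|\chi_W/r_1(\pi)|$ over $|\lambda|=b$. The mean value inequality on unit discs gives $\sup_{\mathbb D_2}u_b\le c_b+\mathrm{poly}\cdot K$. Averaging over $\mathbb D_1$ gives $\sup_{\mathbb D_1}u_b\ge c_b-\mathrm{poly}\cdot K$.

These estimates are uniform in $b$. By (F2), they imply $I_{2,A}(\chi_W)\le\mathrm{poly}\cdot K$. The last inequality in (9) now proves (6), and hence (5).

### C.3 Proof of Proposition 7

We may assume that $P\circ\gamma$ is nonconstant. For all but finitely many $c$, the polynomial $P-c$ is squarefree, and $W=\{P=c\}$ has type $m-1$.

Factoring $P-c$ along the line $\gamma(t)+\ker\pi$ shows that $\chi_W|_{\lambda=0}$ equals $P(\gamma(t))-c$ times a nonzero function of $A$ alone. By (4) and (5), $I_2(P\circ\gamma-c)\le E^{Cm}$. Let $c\to0$. ∎

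### C.4 Proof of Theorem 1

On the complex polydisc of radius $1+1/d$, each component of $f$ is at most $3\Lambda$ in modulus. The moduli of its partial derivatives sum to at most $3d\Lambda$.

A solution starting in the cube of radius $1+1/(4d)$ therefore extends holomorphically past complex time $5\rho$. Up to that time it stays in the polydisc of radius $1+1/(2d)$. Consequently, for each $t_0\in[0,T]$, the pair
$$\gamma(s)=2d\,x(\theta,t_0+\rho s),\qquad \xi(z)=2d\rho\,f(z/2d)$$
is admissible.

Let $\kappa_0=E^{Cm}$ be the exponent in Proposition 7. Let $H(t_0)$ be the supremum of $|h|$ over the disc of radius $\rho$ about $t_0$. The proposition gives $H(t_1)\le e^{\kappa_0}H(t_0)$ when $|t_1-t_0|\le\rho$. Iterating,
$$\sup_U|h|\le e^{\kappa_0(1+T/\rho)}H(1/2).$$

Now apply the two-constants theorem [17] in the disc of radius $2\rho$ about $1/2$, slit along $[1/2-\rho,1/2+\rho]$. For an absolute $\vartheta\in(0,1)$, it gives
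$$H(1/2)\le\Big(\sup_{[0,1]}|h|\Big)^{\vartheta}\big(e^{\kappa_0}H(1/2)\big)^{1-\vartheta}.$$
Hence $H(1/2)\le e^{C\kappa_0}\sup_{[0,1]}|h|$, which proves (1).

If $h\not\equiv0$, then Lemma 5(2) and (F1) show that $h$ has at most $C\kappa_0$ zeros within $3\rho$ of each $t_0$. Covering $[0,T]$ by such discs proves the bound on zeros. ∎

## D Proofs for minimax prediction

Let $\phi_j$ be the Legendre polynomials on $[0,1]$, normalized so that $|\phi_j|\le1$ and $\int_0^1\phi_j^2=1/(2j+1)$. Define the population and empirical moments
$$\mu(\theta)=\Big(\int_0^1\phi_j(t)\,y(\theta,t)\,dt\Big)_{j\le J},\qquad \widehat\mu=\Big(\frac1n\sum_i\phi_j(t_i)Y_i\Big)_{j\le J}.$$
Then
$$\mathbb E_\theta\|\widehat\mu-\mu(\theta)\|_\infty^2\le q(J+1)(1+\sigma^2)/n.\tag{15}$$

Let $\Theta^+$ be defined like $\Theta$, but with the cube of radius $1+1/(8d)$. Dividing the state by this radius maps $\Theta^+$ into $\Theta(m,d,2\Lambda,T)$. Below, $\kappa_*$ denotes $(2^md)^{Cm^2}$, and its absolute constant may increase between lines.

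**Lemma 8 (Finitely many moments determine the future).** *For some $J\le\kappa_*\Lambda^2$ and all $\theta,\theta'\in\Theta^+$,*
$$\sup_{0\le t\le T}\|y(\theta,t)-y(\theta',t)\|_\infty\le e^{\kappa_*\Lambda T}\,\|\mu(\theta)-\mu(\theta')\|_\infty .$$

*Proof.* Let $h$ be a coordinate of $y(\theta,\cdot)-y(\theta',\cdot)$, and write $\|h\|=\sup_{[0,1]}|h|$. Apply Theorem 1 to the product of the two rescaled systems, with $D=1$ and horizon $1$. It gives $|h|\le e^{\kappa_*\Lambda}\|h\|$ on the $\rho/4$-neighborhood of $[0,1]$.

This neighborhood contains a Bernstein ellipse of parameter $1+c\rho$. Truncating the Chebyshev series of $h$ at degree $J$ therefore gives an error of at most $C\rho^{-1}e^{\kappa_*\Lambda-c\rho J}\|h\|$.

The projection $\Pi_Jh=\sum_{j\le J}(2j+1)\big(\int_0^1\phi_jh\big)\phi_j$ has norm at most $(J+1)^2$ and fixes polynomials of degree $J$. For $J=\lceil C\kappa_*\Lambda/\rho\rceil$, it follows that $\|h-\Pi_Jh\|\le\|h\|/2$. Thus
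$$\|h\|\le2(J+1)^2\,\|\mu(\theta)-\mu(\theta')\|_\infty .$$
A second application of Theorem 1, with horizon $T$, completes the proof. ∎

### D.1 Upper bound in Theorem 2

Choose $\widehat\theta\in\Theta$ measurably so that it minimizes $\|\mu(\cdot)-\widehat\mu\|_\infty$ up to $1/n$. Then
$$\|\mu(\widehat\theta)-\mu(\theta)\|_\infty\le2\|\widehat\mu-\mu(\theta)\|_\infty+1/n .$$
Predict with $y(\widehat\theta,\tau)$. Lemma 8 and (15) give the upper bound. ∎

### D.2 Lower bound in Theorem 2

For $s\in\mathbb R$, define
$$v_1(s)=\frac1{1+e^{-s}},\qquad v_{k+1}(s)=\int_0^\infty e^{-u}\,v_k(s-u)^d\,du .$$
These functions take values in $[0,1]$ and solve the cascade
$$v_1'=v_1-v_1^2,\qquad v_{k+1}'=v_k^d-v_{k+1}.$$
Induction on $k$, using $1-v^d\le d(1-v)$, gives for all real $s$
$$v_k(s)\le e^{d^{k-1}s},\qquad 1-v_k(s)\le(2d)^{k-1}e^{-s/2}.\tag{16}$$

Put $s=\Lambda(t-T)/2+2m\log2d$. For $a\in[0,1]$, the curve
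$$t\mapsto\big(a\,v_m(s),v_1(s),\dots,v_{m-1}(s)\big)$$
is the trajectory of a task $\theta_a\in\Theta$. The trajectories of $\theta_a$ and $\theta_0$ differ only in the first coordinate. By (16), this difference is at least $a/2$ at $t=T$. On $[0,1]$ it is at most $a\varepsilon$, where
$$\varepsilon^2=\exp\big(-d^{m-1}(\Lambda(T-1)-4m\log2d)\big).$$

Take $a^2=\min\{1,\sigma^2/(n\varepsilon^2)\}$. The Kullback–Leibler divergence between the two context distributions is at most $na^2\varepsilon^2/(2\sigma^2)\le1/2$. Their total variation distance is therefore at most $1/2$.

Under one of the two tasks, any predictor then has error at least $a/4$ at time $T$ with probability at least $1/4$. Hence $\mathcal R_n^*\ge a^2/64$. ∎

## E Proofs for the transformer and pretraining guarantees

Squared-ReLU layers compute products and carry coordinates forward exactly. One uniform attention layer computes means over tokens, and attention with zero value matrix is the identity [1, Appendix B].

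We also use the gate from [1, Appendix C],
$$\mathsf g(u)=2(u_+)^2-4\big((u-\tfrac12)_+\big)^2+2\big((u-1)_+\big)^2 .$$
It takes values in $[0,1]$, vanishes for $u\le0$, and equals $1$ for $u\ge1$.

The next lemma combines bit extraction [3] with shifted inputs, as in [12].

**Lemma 9 (Continuous simulation of a circuit).** *Suppose a Boolean circuit of size $s$ maps each $\ell$-bit point $\tilde z\in[0,1)^k$ to a fixed-point vector $F(\tilde z)$. Then some squared-ReLU network maps every $z\in[0,1/2]^k$ to a convex combination of values $F(\tilde z)$ with $\|\tilde z-z\|_\infty\le2^{1-\ell}$. Its size is polynomial in $s,k,\ell$, and its weights and activations are at most exponential in such a polynomial.*

*Proof.* Put $\epsilon=2^{-\ell}/(8(k+1))$. For $j=0,\dots,k$, add $8j\epsilon$ to every coordinate of $z$. Starting from a shifted coordinate $r_0$, compute for $i=1,\dots,\ell$
$$u_i=\frac{r_{i-1}-1/2}{\epsilon},\qquad b_i=\mathsf g(u_i),\qquad r_i=2r_{i-1}-b_i,\qquad c_i=\mathsf g(u_i-1)+\mathsf g(-u_i).$$

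Let $\omega_j\in[0,1]$ be the product of all flags $c_i$, over all coordinates, for shift $j$. If $\omega_j>0$, then no $u_i$ lies in $[0,1]$. By induction, the $b_i$ are then the true binary digits.

If every shifted coordinate is at distance at least $2\epsilon$ from $2^{-\ell}\mathbb Z$, then all $|u_i|\ge2$, so $\omega_j=1$. Each coordinate violates this condition for at most one $j$. Since there are $k+1$ shifts, some $\omega_j$ equals $1$.

Run the circuit on the digits from each shift, implementing NAND gates as $1-ab$. All gate values remain in $[0,1]$. Call the decoded outputs $F_j$, and return
$$\sum_{j=0}^k\omega_j\prod_{i<j}(1-\omega_i)\,F_j .$$
The weights sum to one, and only correctly extracted points receive positive weight. The size bounds follow from the construction and from $|r_i|\le2^{\ell+1}$. ∎

### E.1 Proof of Theorem 3

Implied constants in this proof may depend on $m,d,\Lambda,T,\sigma$. Let $\ell$ be a sufficiently large multiple of $\lceil\log3n\rceil$.

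**A polynomial solver.** Partition $[0,T]$ at rational points into $O(1)$ steps of length at most $\rho$. On each step, replace the flow by its Taylor polynomial of degree $\ell$ in time. The result $\widehat x(\theta,t)$ is piecewise polynomial in $(\theta,t)$, with rational coefficients. Its degree and bit size are $\ell^{O(1)}$.

By the bounds in Appendix C.4, each step starting in the cube of radius $1+1/(4d)$ has error at most $2^{-\ell}$. The exact flow over one step is $2$-Lipschitz there.

Let $\widehat\Theta$ consist of the pairs that satisfy the coefficient bound and $\|\widehat x(\theta,t)\|_\infty\le1+1/(16d)$ on $[0,T]$. Induction over the steps gives
$$\Theta\subset\widehat\Theta\subset\Theta^+,\qquad \sup_{\widehat\Theta\times[0,T]}\|\widehat x-x\|_\infty=O(2^{-\ell}).$$

**Moment matching.** The moments of $\widehat x$ are polynomials in $\theta$, and $\widehat\Theta$ is defined by a first-order formula in a fixed number of real variables. For a fixed number of variables, first-order sentences over the reals are decidable in polynomial bit complexity [7].

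Given $O(\ell)$-bit inputs $\tilde\mu$ and $\tilde\tau\in[0,T]$, use bisection to find a nearly minimal feasible bound on the moment mismatch over $\widehat\Theta$. For each output coordinate $a$, bisect again to approximate the smallest value of $\widehat x_a(\theta',\tilde\tau)$ subject to this bound.

In time $\ell^{O(1)}$, this produces a number $F_a$ for which some $\theta'\in\Theta^+$ satisfies
$$\|\mu(\theta')-\tilde\mu\|_\infty\le\inf_{\theta\in\Theta}\|\mu(\theta)-\tilde\mu\|_\infty+\frac1n,\qquad |F_a-y_a(\theta',\tilde\tau)|\le\frac1n.\tag{17}$$
The computation therefore has a Boolean circuit of size $\ell^{O(1)}$.

**Assembly.** Each token computes $\phi_j(t_i)Y_i$ for $j\le J$. Uniform attention then gives $\widehat\mu$. Rescale $[-2,2]^{q(J+1)}\times[0,T]$ affinely to the cube of Lemma 9, and apply that lemma to the circuit above. The circuit clips the rounded query to $[0,T]$. Identity layers and zero padding give any larger depth and width.

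**Error bound.** Let $\mathcal E$ be the event that $\|\widehat\mu\|_\infty\le2$ and $\max_i\|Y_i\|_\infty\le(1+\sigma)n\sqrt q$. By (15) and Markov's inequality,
$$\mathbb P(\mathcal E^c)\le2q(J+1)(1+\sigma^2)/n .$$
Off $\mathcal E$, the squared error is at most $4q$.

On $\mathcal E$, all weights and activations are at most $2^{\ell^{O(1)}}$. For $C_1$ large enough, the clipping and the intermediate projections are therefore inactive. The rounding in Lemma 9 changes $\widehat\mu$ and $y(\theta,\tau)$ by at most $1/n$.

By (17) and Lemma 8, each term of the convex combination differs from $y(\theta,\tau)$, in every coordinate, by at most
$$e^{\kappa_*\Lambda T}\big(2\|\widehat\mu-\mu(\theta)\|_\infty+3/n\big)+2/n .$$
This holds for all $\tau$ simultaneously. The convex combination satisfies the same bound, and the final projection cannot increase the Euclidean error. Squaring and applying (15) proves the theorem. ∎

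### E.2 Proof of Corollary 4

We use two results from [1, Appendix B]. Their parameter bounds show that $\mathfrak T(L)$ has $P=O(L^3)$ parameters. These lie in a ball of radius $R_\Phi$, and the network is $\mathfrak L_\Phi$-Lipschitz in them, with $\log(R_\Phi\mathfrak L_\Phi)=O(L^2)$.

Let $g_0$ be the Bayes predictor. For targets of norm at most $\sqrt q$, their generic pretraining theorem gives, with probability at least $1-\delta$,
$$\mathcal R(\widehat g)-\mathcal R(g_0)\le C\Big[\inf_{g\in\mathfrak T(L)}\big(\mathcal R(g)-\mathcal R(g_0)\big)+\frac qM\Big(P\log(e+MR_\Phi\mathfrak L_\Phi)+\log\frac2\delta\Big)+\varepsilon_{\rm opt}\Big].$$

Take the transformer $\mathcal T$ of Theorem 3 as the comparator. Its risk bound is uniform in $\theta$ and $\tau$, and $0\le\mathcal R(g_0)\le\mathcal R(\mathcal T)$. The corollary follows. ∎
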